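\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\X{{\cal X}}
\def\Y{{\cal Y}}
\def\G{{\cal G}}
\def\N{{\cal N}}
\def\Rc{{\cal R}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}

\title{Sup-norm estimation with Lipschitz losses under mutual coherence: the critical sparsity is $(n/\log M)^{3/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a logarithmic factor, the sparsities $s$ for which the sup-norm rate $\sqrt{\log M/n}$ is attainable with a bounded dictionary under mutual coherence. In regression with unknown symmetric noise, we attain this rate and the sign concentration property for $s\le (n/\log M)^{3/4}/\log n$. The exponent $3/4$ is optimal, even for orthonormal dictionaries. For a general class of smooth response models, we describe the minimax rate by a one-dimensional bias-variance problem. The rate $\sqrt{\log M/n}$ survives beyond the exponent $3/4$ if and only if the scalar parameter of the model has an unbiased estimator with finite variance from one observation. With Cauchy noise, the square root of an iterated logarithm is lost. In logistic regression with at least three trials, the rate becomes $(s\log M/n)^2$ up to logarithms.
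\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a pair $(X,Y)$ in $\X\times\Y$, and let $f_1,\ldots,f_M$ be a dictionary of functions bounded by $L\ge1$. Only the values of the dictionary are used, so we take $\X=[-L,L]^M$ and $f_j(x)=x_j$. The law $P^X$ of $X$ is unknown, and $P_n$ is its empirical version. The norms of $L_2(P^X)$, $L_q(P^X)$ and $L_2(P_n)$ are written $\|\cdot\|$, $\|\cdot\|_q$ and $\|\cdot\|_n$. For $\theta\in\R^M$, put $f_\theta=\sum_j\theta_jf_j$, let $J(\theta)$ be the support of $\theta$, and let $|\theta|_q$ be its $l_q$ norm. The Gram matrix is $G=(\E f_j(X)f_k(X))_{j,k}$. The projection of $u\in\R$ on $[-K,K]$ is $[u]_K$.

Consider a family $(P_u)_{|u|\le K}$ of laws on $\Y$, with expectations $\E_u$. We suppose that, given $X$,
\[
Y\sim P_{f^*(X)},\qquad f^*=f_{\theta^*},
\]
where $\theta^*$ has at most $s$ nonzero components. The main example is the regression model $Y=f^*(X)+W$, in which the noise $W$ is symmetric and need not have any moment. Set
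\[
r=\sqrt{\frac{\log M}{n}},\qquad s_0=r^{-3/2}=\Big(\frac{n}{\log M}\Big)^{3/4}.
\]
We ask how large $s$ can be if $\theta^*$ is to be estimated in the sup-norm at the rate $r$, when the dictionary is only known to be bounded and incoherent.

Lounici \cite{L08} obtained this rate for the quadratic loss. In \cite{L08b} he obtained it for the generalized Dantzig estimator with the Huber loss and a random design, for $s$ up to the order $(n/\log M)^{1/4}$. He also pointed out the obstacle for other losses: the Hessian of the risk need not inherit the incoherence of $G$. Later sup-norm and coordinatewise results for non-quadratic losses \cite{vdGBRD,vdG16,JvdG,Loh} linearize the score. The remainder is of order at least $sr^2$, which confines these results to $s=O((n/\log M)^{1/2})$. Larger sparsities have been reached for Gaussian designs. Cai and Guo \cite{CG} and Javanmard and Montanari \cite{JM} treat the Gaussian linear model with known covariance. Mackey, Syrgkanis and Zadik \cite{MSZ} reach $s=o(n^{2/3}/\log M)$ in a partially linear model, using moments that are orthogonal to second order. Such higher-order methods need higher moments of the prediction error. These follow from the second moment for a Gaussian design, but not for a bounded dictionary.

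We show that the critical sparsity is $s_0$. The upper bound rests on the fact that $f^*$ can be estimated in $L_4$ at the usual $L_2$ rate $\sqrt s\,r$, up to a logarithm, with no moment equivalence assumption. The remainder $sr^2$ can then be reduced to about $(sr^2)^2$, which equals $r$ at $s=s_0$. The lower bound rests on the converse fact that $f^*$ can take essentially arbitrary values on an undetectable set of probability of order $(sr^2)^2$.

Section 2 contains the $L_4$ inequality. In Section 3 we derive the sup-norm rate for regression with unknown symmetric noise. Section 4 gives the minimax upper and lower bounds for general smooth models. In Section 5 we evaluate them for stable noise, Cauchy noise and binomial logistic regression. Section 6 deals with sign concentration, and Section 7 lists the classical tools that we use.

\section{Sparsity inequality for prediction in the $L_4$ norm}

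The conditions on the dictionary and on the target are those of \cite{L08b}.

\begin{assum}\label{A1}
We have $|J(\theta^*)|\le s$ and $|f^*(X)|\le K$ a.s. Moreover, $G_{j,j}=1$ for all $j$, and $\max_{j\ne k}|G_{j,k}|\le 1/(3\beta s)$ for a constant $\beta>1$.
\end{assum}

\begin{assum}\label{A2}
We have $M\ge n$, $s\ge1$ and $sr^2\le(\log n)^{-3}$.
\end{assum}

We also need a Lipschitz loss with a two-sided margin condition.

\begin{assum}\label{A3}
There are a known function $\gamma:\Y\times[-K,K]\to\R$ and $c_0\in(0,1]$ such that, for all $y,u,v$, we have $|\gamma(y,u)-\gamma(y,v)|\le|u-v|$ and
\[
c_0(u-v)^2\le \E_u\big(\gamma(Y,v)-\gamma(Y,u)\big)\le c_0^{-1}(u-v)^2 .
\]
\end{assum}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the constants in the assumptions and, in Sections 4 and 5, on the family $(P_u)$. The symbol $\asymp$ means equality up to such constants, and $n$ is always larger than such a constant. The estimators use $s$ and the constants in the assumptions. For the upper bounds we split the sample into four equal parts. This only affects constants, so we write $n$ for the size of each part, and empirical quantities refer to the part in use.

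On the first part, put $\hat R_n(\theta)=n^{-1}\sum_i\gamma(Y_i,f_\theta(X_i))$ and compute the Lasso estimator
\[
\tilde\theta\in\arg\min\Big\{\hat R_n(\theta)+C_0r|\theta|_1:\ \max_i|f_\theta(X_i)|\le K\Big\}.
\]
Lemma \ref{lasso} below specifies $C_0$ and shows that $|\tilde\theta-\theta^*|_1\le A:=C_1sr$ with high probability.

On the second part we run one tournament, in the manner of \cite{Birge,LM}, at each of the scales
\[
t_l=2^{-l}\min(LA,2K),\qquad 1\le l\le l_0=\lceil\log_2n\rceil .
\]
For $t=t_l$, with the finite sets $\N$ of Lemma \ref{maurey} and a large constant $C_2$, define
\[
\G_t=\{[f_{\tilde\theta}+h]_K:\ h\in\N(A,c_0t/8)\},\qquad \pi_t=C_2A^2r^2t^{-4}\log n .
\]
For $g,g'\in\G_t$, let $E(g,g')=\{x:|g(x)-g'(x)|>t/2\}$ and
\[
D(g,g')=\frac1n\sum_{i:\,X_i\in E(g,g')}\frac{\gamma(Y_i,g'(X_i))-\gamma(Y_i,g(X_i))}{|g'(X_i)-g(X_i)|}.
\]
Call $g$ a winner if $D(g,g')>0$ for every $g'$ such that $P_n(E(g,g'))>2\pi_t$. Let $\hat g_l$ be a winner, or $0$ if there is none. We then combine the scales pointwise. Put $\hat f_0=[f_{\tilde\theta}]_K$, let $\hat f_l(x)$ be the projection of $\hat g_l(x)$ on the interval with center $\hat f_{l-1}(x)$ and radius $3t_l$, and set $\hat f=\hat f_{l_0}$. This function takes its values in $[-K,K]$.

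\begin{theo}\label{thL4}
Let Assumptions \ref{A1}--\ref{A3} hold. With probability at least $1-C/M$,
\[
\|\hat f-f^*\|_4^4\le C(sr^2)^2\log^2n .
\]
\end{theo}

For comparison, the usual $L_2$ bound and boundedness only give $\|\hat f_0-f^*\|_4^4\le Csr^2$.

\begin{proof}
We condition on the first part of the sample and suppose that the conclusion of Lemma \ref{lasso} holds. Fix $t=t_l$. By Lemma \ref{maurey}, some $g^*\in\G_t$ satisfies $|g^*-f^*|\le c_0t/8$ outside a set $E_0$ with $P^X(E_0)\le n^{-3}$. Since $t\le LA$, the same lemma gives
\begin{equation}\label{entropy}
nt^2\pi_t\ge cC_2\log(M^2|\G_t|).
\end{equation}
In particular, $\pi_t$ and $t\pi_t$ are at least $c/n$, because $t\le 2K$.

Take $g\in\G_t$ and put $\pi=P^X(E(g^*,g))$. At a point of $E(g^*,g)\setminus E_0$, the number $\delta=|g-g^*|$ exceeds $t/2$. Hence $|g^*-f^*|\le c_0\delta/4$ and $|g-f^*|\ge3\delta/4$. By Assumption \ref{A3}, the conditional mean of the summand of $D(g^*,g)$ at this point is at least
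\[
\frac1\delta\Big(\frac{9c_0\delta^2}{16}-\frac{c_0\delta^2}{16}\Big)\ge\frac{c_0t}4 .
\]
The summands are bounded by $1$ and have second moment at most $\pi$. If $\pi\ge\pi_t$, then $\E D(g^*,g)\ge c_0t\pi/4-Cn^{-3}\ge c_0t\pi/8$, and Bernstein's inequality yields
\[
\Prob(D(g^*,g)\le0)\le\exp(-cnt^2\pi_t).
\]
Combine this with (\ref{entropy}), with (\ref{chernoff}) in the Appendix, and with a union bound. For $C_2$ large, with probability at least $1-CM^{-2}$, the following holds for every $g\in\G_t$:
\begin{itemize}
\item if $P_n(E(g^*,g))>2\pi_t$, then $P^X(E(g^*,g))\ge\pi_t$ and $D(g^*,g)>0$;
\item if $P_n(E(g^*,g))\le2\pi_t$, then $P^X(E(g^*,g))\le4\pi_t$.
\end{itemize}
On this event $g^*$ is a winner. Since $D$ is antisymmetric, the winner $\hat g_l$ falls in the second case. Therefore
\begin{equation}\label{tail}
P^X(|\hat g_l-f^*|>t_l)\le4\pi_{t_l}+n^{-3}\le5\pi_{t_l}.
\end{equation}
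With probability at least $1-C/M$, this is true for all $l\le l_0$.

Put $t_0=\min(LA,2K)$, so that $|\hat f_0-f^*|\le t_0$ a.s. At a given point $x$, if $|\hat f_{l-1}-f^*|\le t_{l-1}$ and $|\hat g_l-f^*|\le t_l$, then $\hat f_l=\hat g_l$. So either $|\hat f-f^*|\le t_{l_0}\le2K/n$, or there is a first $l$ with $|\hat g_l-f^*|>t_l$. In the latter case $|\hat f-f^*|\le2t_l+3\sum_{k\ge l}t_k\le8t_l$. By (\ref{tail}),
\[
\|\hat f-f^*\|_4^4\le(2K/n)^4+5\sum_{l=1}^{l_0}(8t_l)^4\pi_{t_l}\le CA^2r^2\log^2n. \qedhere
\]
\end{proof}

It remains to prove the auxiliary results. The first is Maurey's argument \cite{Pisier}.

\begin{lem}\label{maurey}
Let $0<t\le BL$. There is a set of functions $\N(B,t)$ such that
\[
\log|\N(B,t)|\le CB^2t^{-2}\log n\log M
\]
and the following holds. For every $\Delta$ with $|\Delta|_1\le B$ and every probability $Q$ on $\X$, some $h\in\N(B,t)$ satisfies $Q(|h-f_\Delta|>t)\le n^{-3}$.
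\end{lem}

\begin{proof}
Let $k=\lceil8B^2L^2t^{-2}\log n\rceil$. Take all the functions $h=(B/k)\sum_{i\le k}h_i$ with $h_i\in\{0,\pm f_1,\ldots,\pm f_M\}$. Draw the $h_i$ independently, equal to $\mathrm{sign}(\Delta_j)f_j$ with probability $|\Delta_j|/B$ and to $0$ with the remaining probability. For each $x$, Hoeffding's inequality gives $\Prob(|h(x)-f_\Delta(x)|>t)\le2n^{-4}$. Now integrate with respect to $Q$.
\end{proof}

The next lemma applies Maurey's argument at all scales, as in the work of Bourgain \cite{Bourgain} and of Haviv and Regev \cite{HR} on restricted isometries.

\begin{lem}\label{iso}
If $M\ge n$, then with probability at least $1-C/M$, for all $\Delta\in\R^M$,
\[
\|f_\Delta\|^2\le C\|f_\Delta\|_n^2+C|\Delta|_1^2r^2\log^2n .
\]
\end{lem}

\begin{proof}
We may suppose that $|\Delta|_1=1$. Let $t$ range over $2^{-l}L$, $1\le l\le l_0$. By (\ref{chernoff}) and a union bound, with probability at least $1-C/M$, for all such $t$ and all $h\in\N(1,t/4)$,
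\[
P^X(|h|>3t/4)\le2P_n(|h|>3t/4)+Ct^{-2}r^2\log n .
\]
Lemma \ref{maurey} with $Q=(P^X+P_n)/2$ gives an $h$ that is within $t/4$ of $f_\Delta$ at every $X_i$, and also outside a set of $P^X$-measure at most $2n^{-3}$. Hence
\[
P^X(|f_\Delta|>t)\le2P_n(|f_\Delta|>t/2)+Ct^{-2}r^2\log n .
\]
To conclude, use $\|f_\Delta\|^2\le(L/n)^2+4\sum_tt^2P^X(|f_\Delta|>t)$ and $\sum_tt^2\1_{\{t<2|u|\}}\le6u^2$.
\end{proof}

The bound for the Lasso is of the standard kind \cite{vdG08}.

\begin{lem}\label{lasso}
Let Assumptions \ref{A1}--\ref{A3} hold. For suitable $C_0$ and $C_1$, with probability at least $1-C/M$,
\[
|\tilde\theta-\theta^*|_1\le C_1sr,\qquad\|f_{\tilde\theta}-f^*\|^2\le Csr^2 .
\]
\end{lem}

\begin{proof}
Put $\Delta=\tilde\theta-\theta^*$ and $J=J(\theta^*)$. Coherence gives $|\theta^*|_1\le C\sqrt s$, and the definition of $\tilde\theta$ gives $|\tilde\theta|_1\le|\theta^*|_1+2K/(C_0r)$. Thus $|\Delta|_1\le n$. We may suppose that $|\Delta|_1\ge r$.

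Condition on the $X_i$. Let $Z_B$ be the largest absolute deviation of $\hat R_n(\theta)-\hat R_n(\theta^*)$ from its conditional mean, over the feasible $\theta$ with $|\theta-\theta^*|_1\le B$. Symmetrization and contraction give $\E Z_B\le4BL\sqrt{2\log(2M)/n}$. Changing one $Y_i$ changes $Z_B$ by at most $2LB/n$. Hence $Z_B\le CBr$ with probability at least $1-M^{-2}$. We take a union bound over the dyadic $B\in[r,2n]$ and use Assumption \ref{A3}. This yields
\[
c_0\|f_\Delta\|_n^2\le C_0r(|\Delta_J|_1-|\Delta_{J^c}|_1)+C'r|\Delta|_1,
\]
where $C'$ does not depend on $C_0$. Choose $C_0=C'(\beta+1)/(\beta-1)$. Then $|\Delta_{J^c}|_1\le\beta|\Delta_J|_1$, and so
\[
\|f_\Delta\|^2\ge|\Delta_J|_2^2-\frac{|\Delta_J|_1^2+2|\Delta_J|_1|\Delta_{J^c}|_1}{3\beta s}\ge\frac{\beta-1}{3\beta s}|\Delta_J|_1^2\ge\frac{c|\Delta|_1^2}s .
\]
Since $r^2\log^2n\le1/(s\log n)$, the last term in Lemma \ref{iso} can be absorbed. We obtain $c|\Delta|_1^2/s\le\|f_\Delta\|^2\le C\|f_\Delta\|_n^2\le Cr|\Delta|_1$, which gives both claims.
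\end{proof}

\section{Sup-norm convergence rate for the regression model with symmetric noise}

We first describe a one-step correction in the style of \cite{ZZ,vdGBRD}. It applies to any family $(P_u)$. Let $T:\Y\times[-K,K]\to\R$ be a function that may depend on the first three parts of the sample. On the fourth part, define
\begin{equation}\label{onestep}
\hat\theta_j=\tilde\theta_j+\mathrm{MOM}_i\Big(f_j(X_i)\big\{T(Y_i,\hat f(X_i))-f_{\tilde\theta}(X_i)\big\}\Big),
\end{equation}
where MOM is the median of the means over $\lceil16\log M\rceil$ groups of equal size.

\begin{lem}\label{step}
Let Assumptions \ref{A1} and \ref{A2} and the conclusion of Lemma \ref{lasso} hold. Suppose that $\E_uT(Y,v)^2\le V^2$ for all $u,v$, and put
\[
b=\int\big|\E_{f^*(x)}T(Y,\hat f(x))-f^*(x)\big|\,P^X(dx).
\]
Then $|\hat\theta-\theta^*|_\infty\le C(1+V)r+Lb$ with conditional probability at least $1-1/M$.
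\end{lem}

\begin{proof}
Let $\Delta=\theta^*-\tilde\theta$. The variables in (\ref{onestep}) have second moment at most $C(1+V)^2$. With probability at least $1-M^{-2}$, their median of means is therefore within $C(1+V)r$ of their mean. This mean is within $Lb$ of $(G\Delta)_j$, and $|(G\Delta)_j-\Delta_j|\le|\Delta|_1/(3s)\le Cr$. Take a union bound over $j$.
\end{proof}

\begin{assum}\label{A4}
We have $Y=f^*(X)+W$, where $W$ is symmetric, independent of $X$, and satisfies $\Prob(|W|\le\alpha)\ge\alpha_0$ for some constants $\alpha,\alpha_0>0$.
\end{assum}

The law of $W$ is otherwise unknown, and it need not have a density. As in \cite{L08b}, let $\phi$ be the Huber function with threshold $2K+\alpha$. For $|t|\le2K$, symmetry gives
\[
\E\big(\phi(W+t)-\phi(W)\big)=t^2\int_0^1(1-x)\Prob(|W+xt|\le2K+\alpha)\,dx\in\Big[\frac{\alpha_0t^2}2,\frac{t^2}2\Big].
\]
So Assumption \ref{A3} holds with $\gamma(y,v)=\phi(y-v)/(2K+\alpha)$.

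We learn the function $T$ from the third part of the sample. Let $\Gamma$ be the standard Gaussian measure on $\R$, and let $\hat\varphi(t)=n^{-1}\sum_i\cos(t(Y_i-\hat f(X_i)))$. Choose $q(t)=q_1t+q_3t^3$ such that
\begin{equation}\label{calib}
\int tq\hat\varphi^2\,d\Gamma=1,\qquad\int t^3q\hat\varphi^2\,d\Gamma=0,
\end{equation}
and set
\begin{equation}\label{Tsym}
T(y,v)=v+\int\sin(t(y-v))\,q(t)\hat\varphi(t)\,\Gamma(dt).
\end{equation}

\begin{theo}\label{thHuber}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold. With probability at least $1-C/M$, the estimator defined by (\ref{onestep}) and (\ref{Tsym}) satisfies
\[
|\hat\theta-\theta^*|_\infty\le C\big(r+(sr^2)^2\log^2n\big).
\]
In particular, $|\hat\theta-\theta^*|_\infty\le Cr$ whenever $s\le s_0/\log n$.
\end{theo}

Corollary \ref{corCauchy} below shows that no estimator has the rate $r$ under these assumptions when $s/s_0\to\infty$ and $M\ge s^3$.

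\begin{proof}
Let $e=f^*-\hat f$ and $\varepsilon^4=C(sr^2)^2\log^2n$. We work on the events of Lemma \ref{lasso} and Theorem \ref{thL4}, so that $\|e\|_4\le\varepsilon$. Both $\varepsilon$ and $r$ tend to $0$ by Assumption \ref{A2}.

Let $\varphi$ be the characteristic function of $W$, which is real. The conditional mean of $\hat\varphi(t)$ is $\varphi(t)\E\cos(te(X))$. The $L_2(\Gamma)$ distance from $\hat\varphi$ to this mean has expectation at most $n^{-1/2}$ and bounded differences $2/n$. Expanding the cosine, we obtain with probability at least $1-1/M$ that
\begin{equation}\label{cf}
\hat\varphi(t)=\varphi(t)\big(1-\|e\|^2t^2/2\big)+\xi(t),\qquad\|\xi\|_{L_2(\Gamma)}\le C(r+\varepsilon^4).
\end{equation}

We have $\int\varphi\,d\Gamma=\E \exp(-W^2/2)\ge\alpha_0\exp(-\alpha^2/2)$. Hence $\int\hat\varphi^2d\Gamma\ge c_1$ for a constant $c_1>0$. Consider the polynomials $h=h_1t+h_3t^3$ with $h_1^2+h_3^2=1$. By compactness there is $c_2>0$ such that $\Gamma(|h|\le c_2)\le c_1/2$ for all of them. As $|\hat\varphi|\le1$, it follows that $\int h^2\hat\varphi^2d\Gamma\ge c_2^2c_1/2$. The matrix of the system (\ref{calib}) is thus uniformly positive definite. Consequently $|q_1|+|q_3|\le C$ and $|T|\le C$.

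Put $m_k=\int t^kq\hat\varphi\varphi\,d\Gamma$, so that $|m_5|\le C$. Substitute (\ref{cf}) for one factor $\hat\varphi$ in each equation of (\ref{calib}). By the Cauchy--Schwarz inequality,
\[
1=m_1-\tfrac12\|e\|^2m_3+O(r+\varepsilon^4),\qquad0=m_3-\tfrac12\|e\|^2m_5+O(r+\varepsilon^4).
\]
The second relation gives $|m_3|\le C(r+\varepsilon^2)$. The first then gives $|m_1-1|\le C(r+\varepsilon^4)$. Since $\E\sin(t(W+z))=\varphi(t)\sin(tz)$, we have
\[
\E_uT(Y,v)-u=(m_1-1)(u-v)-\frac{m_3}6(u-v)^3+O(|u-v|^4).
\]
Therefore $b\le C\{(r+\varepsilon^4)\varepsilon+(r+\varepsilon^2)\varepsilon^3+\varepsilon^4\}\le C(r+\varepsilon^4)$, and Lemma \ref{step} applies.
\end{proof}

\section{Minimax sup-norm rate for general smooth models}

In this section the family $(P_u)$ is known, and its negative log-likelihood is a smooth Lipschitz loss.

\begin{assum}\label{A5}
The laws $P_u$, $|u|\le K$, are distinct and have positive densities $p_u$ with respect to a common measure. The map $u\mapsto\log p_u(y)$ is smooth, and each of its derivatives of order $k\ge1$ is bounded uniformly in $(y,u)$. For every $u$, the four functions $\partial_u^kp_u$, $0\le k\le3$, are linearly independent.
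\end{assum}

It follows that
\begin{equation}\label{dom}
cp_0\le p_u\le Cp_0,\qquad|\partial_u^kp_u|\le C(k)\,p_0 .
\end{equation}

Define the minimax sup-norm error $\Rc=\Rc(n,M,s)$ as the infimum of the $t>0$ for which some function $\hat\theta$ of the sample satisfies
\[
\Prob(|\hat\theta-\theta^*|_\infty>t)\le1/4
\]
for all $(P^X,\theta^*)$ obeying Assumption \ref{A1}. We compare $\Rc$ with the problem of estimating $u$ from one observation $Y\sim P_u$. Write $\|\cdot\|_{P_0}$ for the norm of $L_2(P_0)$, and put
\[
\omega(\lambda)=\inf_{T\in L_2(P_0)}\Big\{\|T\|_{P_0}+\lambda\sup_{|u|\le K}|\E_uT(Y)-u|\Big\},\qquad\lambda\ge0 .
\]
The function $\omega$ is nondecreasing, $\omega(\lambda)\le K\lambda$, and $\omega(x\lambda)\le x\omega(\lambda)$ for $x\ge1$. Also $\omega(1)>0$, because $|\E_KT|\le C\|T\|_{P_0}$.

\begin{theo}\label{thMinimax}
Let Assumptions \ref{A2} and \ref{A5} hold.
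\begin{itemize}
\item[(i)] We have $\Rc\le C(r+(sr^2)^2\log^2n)$. For every $\kappa>1$, we also have
\[
\Rc\le C(\kappa)\,r\,\omega\Big(\big\{1+(s/s_0)^2\log^2n\big\}^\kappa\Big).
\]
Both bounds are attained with probability at least $1-C/M$.
\item[(ii)] If $M\ge s^3$, then
\[
\Rc\ge c\,r\,\omega\big(1+(s/s_0)^2\big).
\]
This remains true if the design is known to be $\{-1,1\}^M$-valued with $G=I$.
\end{itemize}
\end{theo}

\begin{cor}\label{corDich}
Let Assumptions \ref{A2} and \ref{A5} hold, with $M\ge s^3$. Then $\Rc\asymp r$ for $s\le s_0/\log n$. If some $T\in L_2(P_0)$ satisfies $\E_uT(Y)=u$ for all $|u|\le K$, then $\Rc\asymp r$ for all $s$. If there is no such $T$, then $\Rc/r\to\infty$ whenever $s/s_0\to\infty$.
\end{cor}

\begin{proof}
An unbiased $T$ makes $\omega$ bounded. Conversely, if $\omega$ is bounded, near-minimizers for $\lambda\to\infty$ have a weak limit point in $L_2(P_0)$. This limit is unbiased by (\ref{dom}). Now apply Theorem \ref{thMinimax}.
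\end{proof}

\subsection{Proof of the upper bound}

The ratio $\mathrm{KL}(P_u,P_v)/(u-v)^2$ extends to a continuous positive function on $[-K,K]^2$, equal to half the Fisher information on the diagonal. Hence Assumption \ref{A3} holds for a multiple of $-\log p_u(y)$, and Theorem \ref{thL4} is available.

We remove the bias locally, in the spirit of projected scores \cite{WL} and higher-order orthogonal moments \cite{MSZ}. The functions $\partial_v^kp_v/p_0$, $0\le k\le3$, are uniformly bounded. Their Gram matrix in $L_2(P_0)$ is invertible and continuous in $v$. Their dual basis $T_0(\cdot,v),\ldots,T_3(\cdot,v)$ is therefore uniformly bounded, and Taylor's formula gives
\[
\E_uT_j(Y,v)=(u-v)^j/j!+O(|u-v|^4).
\]

Fix $\lambda\ge1$ and an integer $k$ with $1-4/k\ge1/\kappa$. Let $V=2\omega(\lambda)$, so that $V\ge c$. Choose $T^\circ$ such that $\|T^\circ\|_{P_0}\le V$ and such that $\rho(u)=\E_uT^\circ(Y)-u$ satisfies $\|\rho\|_\infty\le V/\lambda$. By (\ref{dom}), $\|\rho^{(k)}\|_\infty\le CV$. The interpolation inequality (\ref{interp}) with $h=\lambda^{-1/k}$ gives $\|\rho^{(j)}\|_\infty\le CV\lambda^{-1/\kappa}$ for $0\le j\le4$. Set
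\[
T(y,v)=T^\circ(y)-\sum_{j=0}^3\rho^{(j)}(v)T_j(y,v).
\]
Then $\E_uT(Y,v)^2\le CV^2$ and $|\E_uT(Y,v)-u|\le CV\lambda^{-1/\kappa}|u-v|^4$. Note that $(sr^2)^2=r(s/s_0)^2$. By Theorem \ref{thL4} and Lemma \ref{step}, with probability at least $1-C/M$,
\[
|\hat\theta-\theta^*|_\infty\le Cr\,\omega(\lambda)\big\{1+\lambda^{-1/\kappa}(s/s_0)^2\log^2n\big\}.
\]
The two bounds correspond to $\lambda=1$ and $\lambda=\{1+(s/s_0)^2\log^2n\}^\kappa$. \qed

\subsection{Proof of the lower bound}

We use the duality between bias-variance problems and lower bounds \cite{DL,PW}, a design with one hidden non-Gaussian direction as in \cite{DKS}, and a second moment calculation over random supports as in \cite{ITV}.

Let $\epsilon\in(0,1)$ be a small constant. In this proof $C$ does not depend on $\epsilon$. Let $d$ be the largest even integer not exceeding $s-1$, and put
\[
a=\epsilon r,\qquad\tau=da^2\le(\log n)^{-3},\qquad\lambda=d^2a^3=\tau^2/a .
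\]
Since $1+(s/s_0)^2\le4\epsilon^{-3}\max(1,\lambda)$, it suffices to prove two facts: $\Rc\ge a/2$ always, and $\Rc\ge a\omega(\lambda)/5$ when $\omega(\lambda)\ge5$.

For the first, take $X$ uniform on $\{-1,1\}^M$ and $f^*=af_j$, $1\le j\le M$. By (\ref{dom}), the Kullback divergence from the model with $f^*=0$ is at most $Cna^2=C\epsilon^2\log M$. Fano's inequality gives $\Rc\ge a/2$.

From now on $\omega(\lambda)\ge5$. Then $(da)^2=\lambda/a\ge5/(Ka)$, so that $da\to\infty$.

\medskip\noindent\emph{Step 1: a perturbation that is almost invisible in $Y$.}
Give $L_2(P_0)\times C[-K,K]$ the norm $\|T\|_{P_0}+\lambda\|g\|_\infty$. Then $\omega(\lambda)$ is the distance from $(0,\mathrm{id})$ to the subspace of the pairs $(T,u\mapsto\E_uT)$. By the Hahn--Banach theorem, there is a signed measure $\mu$ on $[-K,K]$, of total variation at most $\lambda$, such that
\[
\int u\,d\mu=\omega(\lambda),\qquad\|h_\mu\|_{P_0}\le1,\qquad\text{where }h_\mu=\int\frac{p_u}{p_0}\,\mu(du).
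\]
Subtract a point mass at $0$ so that $\mu(\R)=0$. This centers $h_\mu$, at most doubles the total variation, and preserves $\int u\,d\mu$.

Next multiply $\mu$ by $a$, and move each point toward $0$ to the nearest point of $2a\mathbb Z$. The total variation is now at most $2\tau^2$. The move changes $\int u\,d\mu$ by at most $4a\tau^2$, and it changes $h_\mu$ by at most $Ca\tau^2$. Thus $\int u\,d\mu\ge4a\omega(\lambda)/5\ge4a$.

Finally multiply $\mu$ by a factor in $[1/2,1]$ so that $\delta:=\int u\,d\mu$ belongs to $2a\mathbb Z$. We have obtained a measure on $2a\mathbb Z\cap[-K,K]$ with $\mu(\R)=0$ and
\begin{equation}\label{mu}
w:=|\mu|(\R)\le2\tau^2,\qquad\|h_\mu\|_{P_0}\le2a,\qquad\tfrac25a\omega(\lambda)\le\delta\le2K\tau^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the designs.}
Let $\eta$ be the law of $a$ times a sum of $d$ independent uniform signs. It is carried by $2a\mathbb Z$ and has variance $\tau$. There is a probability $\zeta$ on $2a\mathbb Z\cap[-K,K]$ such that
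\begin{equation}\label{zeta}
\zeta\le(1+C\tau)\eta,\qquad(1-w)\int u^2d\zeta+\int u^2d|\mu|-\delta^2=\tau .
\end{equation}
Indeed, the required second moment of $\zeta$ is $\tau(1+O(\tau))$. Conditioning $\eta$ on $[-K,K]$ removes a mass of at most $2\exp(-K^2/(2\tau))$ and leaves a second moment $\tau(1+O(\tau))$. To reach the exact value, mix in a weight $O(\tau)$ of $\eta$ conditioned either on $|u|\le\sqrt\tau/2$ or on $2\sqrt\tau\le|u|\le3\sqrt\tau$. Both events have probability at least $c$ by the central limit theorem.

Among the coordinates larger than $M/2$, fix $d$ disjoint blocks of size $N=\lfloor M/(2s)\rfloor$. Let $j\le M/2$, and let $S$ contain one coordinate from each block. The target $\theta^{j,S}$ equals $\delta$ at $j$, $a$ on $S$, and $0$ elsewhere. The design $P^X_{j,S}$ is generated as follows.
\begin{itemize}
\item The coordinates outside $S$ are independent uniform signs.
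\item With probability $1-w$ the observation is \emph{ordinary}, and we draw $U\sim\zeta$. With probability $w$ it is \emph{exceptional}, and we draw $U\sim(|\mu|+x_j\mu)/w$.
\item The vector $x_S$ is uniform among the sign vectors with $a\sum_{k\in S}x_k=U-\delta x_j$.
\end{itemize}
The last set is not empty, because $U-\delta x_j\in2a\mathbb Z$ and $|U-\delta x_j|\le2K\le da/4$.

By construction $f^*(X)=U\in[-K,K]$. We have $\E(x_jU)=\delta$, and therefore $\E(x_j\sum_{k\in S}x_k)=0$. By (\ref{zeta}), $\E(\sum_{k\in S}x_k)^2=d$. The law is invariant under permutations of $S$, so these identities give $G=I$. Assumption \ref{A1} is thus satisfied.

\medskip\noindent\emph{Step 3: conclusion.}
Let $\mathbf P_j$ be the law of the sample averaged over a uniform choice of $S$. Let $\mathbf Q_j$ be the law obtained from $\mathbf P_j$ by replacing all block coordinates by fresh uniform signs. Under $\mathbf Q_j$ the observations are i.i.d., $X$ is uniform, and $Y$ has conditional density
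\[
q+x_jh_\mu p_0,\qquad\text{where }q=\int p_u\,d\{(1-w)\zeta+|\mu|\}\ge cp_0 .
\]
By (\ref{mu}), the Kullback divergence from $\mathbf Q_j$ to the model with conditional density $q$ is at most $Cna^2=C\epsilon^2\log M$. By Fano's inequality, every estimator of $j$ has average error probability at least $1/2$ under the $\mathbf Q_j$. By Lemma \ref{hide} below, this probability is at least $3/8$ under the $\mathbf P_j$. An estimate within less than $\delta/2$ of $\theta^{j,S}$ determines $j$. Hence $\Rc\ge\delta/2\ge a\omega(\lambda)/5$. \qed

\begin{lem}\label{hide}
If $\epsilon$ is small enough, the total variation distance between $\mathbf P_j$ and $\mathbf Q_j$ is at most $1/8$.
\end{lem}

\begin{proof}
Condition on the coordinates outside the blocks, on the types of the observations, and on the values $U_i$ of the exceptional ones. The law of these variables does not depend on $S$. By Markov's inequality, with probability at least $0.9$ there are at most $20n\tau^2$ exceptional observations. We work on this event.

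For observation $i$, take as reference measure the product of the uniform law on the block coordinates and the conditional law of $Y_i$. Given $S$, the observation has a density $\ell_i(x_S,y)$ which is symmetric in $x_S$ and has mean $1$ in $x_S$ for each $y$. Let $v_{ik}$ be the mean square, over $y$, of any of its Walsh coefficients of degree $k$. Thus $v_{i0}=1$. If $|S\cap S'|=l$, orthogonality of the Walsh functions gives, under the reference measure,
\[
\E\big(\ell_i(x_S,y)\ell_i(x_{S'},y)\big)=\sum_{k=0}^l\binom lkv_{ik}=:\chi_i(l).
\]

\emph{Ordinary observations.} With $\bar p=\int p_u\,d\zeta$, we have
\[
\chi_i(d)=\sum_u\frac{\zeta(u)^2}{\eta(u-\delta x_j)}\int\frac{p_u^2}{\bar p}.
\]
By (\ref{dom}), $\int p_u^2/\bar p=1+\int(p_u-\bar p)^2/\bar p\le1+C(u^2+\tau)$. For $|u|\le2K$, the ratio
\[
\frac{\eta(u+2a)}{\eta(u)}=\frac{da-u}{da+u+2a}
\]
has a logarithm bounded in absolute value by $C/(da)$. Applying this $\delta/(2a)$ times, we get $\eta(u)/\eta(u\pm\delta)\le\exp(C\delta/\tau)\le1+C\tau$ for $|u|\le K$. With (\ref{zeta}), this yields $\chi_i(d)\le1+C\tau$. Since $\binom lk\le\frac ld\binom dk$ for $k\ge1$,
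\begin{equation}\label{ord}
\chi_i(l)\le1+Cl\tau/d\le\exp(Cla^2).
\end{equation}

\emph{Exceptional observations.} Here $Y_i$ is conditionally independent of $x_S$. The vector $x_S$ is uniform on a slice $\sum_{k\in S} x_k=dm$, where $m^2\le4K^2/(d\tau)$. Hence $\binom dk\sqrt{v_{ik}}$ is the modulus of the coefficient of $z^k$ in $\prod_{k'\in S}(1+zx_{k'})$, for any point of the slice. We use a known type of bound on such coefficients (cf.\ \cite{Tao}). The product has modulus at most $\exp(d|m||z|+d|z|^2/2)$. Cauchy's estimate on the circle $|z|=k/(d|m|+\sqrt{dk})$, together with $\binom dk\ge(d/k)^k$, gives for $k\ge1$
\[
v_{ik}\le\big\{e^3(|m|+\sqrt{k/d})^2\big\}^k\le(C_*m^2)^k+(C_*k/d)^k,\qquad C_*=4e^3 .
\]
If $l\le d/(2eC_*)$, it follows that
\[
\chi_i(l)\le(1+C_*m^2)^l+\sum_{k\ge1}(eC_*l/d)^k\le\exp\{Cl(m^2+1/d)\}.
\]
For larger $l$ we use $\chi_i(l)\le\chi_i(d)=2^d/\binom d{d(1+m)/2}\le(d+1)\exp(dm^2)$. Since $\log(d+1)\le1/\tau$, both cases give
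\begin{equation}\label{exc}
\chi_i(l)\le\exp\{Cl/(d\tau)\}.
\end{equation}

By (\ref{ord}) and (\ref{exc}),
\[
\prod_i\chi_i(l)\le\exp\{Cnla^2+Cn\tau^2l/(d\tau)\}\le M^{C\epsilon^2l}.
\]
For independent uniform $S$ and $S'$, the overlap $l$ is binomial with parameters $d$ and $1/N$. The conditional $\chi^2$ divergence from $\mathbf P_j$ to $\mathbf Q_j$ is therefore at most
\[
\E M^{C\epsilon^2l}-1\le\exp(dM^{C\epsilon^2}/N)-1\le\exp(4M^{C\epsilon^2-1/3})-1,
\]
where we used $M\ge s^3$. This tends to $0$ if $C\epsilon^2\le1/6$. The total variation distance is then at most $0.1+o(1)$.
\end{proof}

\noindent\textbf{Remark.} The estimator of \cite{L08b} uses the set $\{\theta:\|f_\theta\|_\infty\le K\}$, which depends on the support of $P^X$. The lower bound over the designs of Assumption \ref{A1} persists when this support is revealed, provided that $\omega$ is computed with $K/4$ in place of $K$.

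To see this, run the construction with $K/4$. The density of $P^X_{j,S}$ with respect to the uniform law is at most $(d+1)e^{(K/4+\delta)^2/\tau}\le e^{K^2/(15\tau)}$. A uniform point violates $|f^*|\le K$ with probability at most $e^{-K^2/(3\tau)}$. Draw $n^4$ points from $P^X_{j,S}$, and plant each at a random position in its own list of $\lceil e^{K^2/(6\tau)}\rceil$ otherwise uniform points. Take as design the empirical measure of the planted points, mixed with a weight $n^{-2}$ of the uniform measure on all the lists.

With probability $1-o(1)$, this design satisfies Assumption \ref{A1}, by Hoeffding's inequality, and the sample consists of planted points from $n$ different lists. Each remaining list has $\chi^2$ divergence at most $e^{-K^2/(10\tau)}=o(n^{-4})$ from a uniform list. So the lists can be simulated from the sample, up to $o(1)$ in total variation, and Step 3 still applies.

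\section{Examples}

In this section Assumption \ref{A2} holds and $M\ge s^3$.

\subsection{Robust regression with stable noise}

Let $Y=f^*(X)+W$, where $W$ is independent of $X$ and has characteristic function $\varphi(t)=e^{-|t|^\nu}$ with $0<\nu<2$. Its density satisfies $p(x)\asymp(1+|x|)^{-1-\nu}$ \cite{Zol}. We need the bounds
\begin{equation}\label{stable}
|p^{(k)}(x)|\le C(k)p(x),\qquad|p(x+iy)|\le Cp(x)\quad\text{if }\nu\ge1,\ |y|\le1/2 .
\end{equation}
To prove them, note that each function on the left has Fourier transform $m\varphi$, where $m(t)$ is $(it)^k$ or $e^{-yt}$. Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. Then $\chi m$ and $(1-\chi)m\varphi$ are Schwartz functions, uniformly in $y$. The function is thus of the form $p*S_1+S_2$ with $S_1,S_2$ in the Schwartz class, which gives (\ref{stable}).

Assumption \ref{A5} follows, the linear independence being clear from the Fourier transform. Since $p*p\le Cp$, Jensen's inequality also gives, for $T\in L_2(P_0)$,
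\begin{equation}\label{jensen}
\E (T*p)(W)^2\le C\|T\|_{P_0}^2 .
\end{equation}
If $\nu\ge1$, then by (\ref{stable}) the function $g=T*p$, that is $g(u)=\E_uT(Y)$, extends holomorphically to $|\mathrm{Im}\,z|<1/2$, and
\begin{equation}\label{growth}
|g(z)|\le C(1+|z|)^{1+\nu}\|T\|_{P_0}.
\end{equation}

\begin{cor}
If $0<\nu<1$, then $\Rc\asymp r$ for all $s$. If $1\le\nu<2$, then $\Rc\asymp r$ for $s\le s_0/\log n$, whereas $\Rc/r\to\infty$ when $s/s_0\to\infty$.
\end{cor}

Thus the stable laws with the heaviest tails are the easy ones. Symmetric noise with finite variance is also easy, by Lemma \ref{step} with $T(y,v)=y$.

\begin{proof}
We apply Corollary \ref{corDich}. Suppose first that $\nu<\nu'<1$. Let $Z=c\sum_{k\ge1}k^{-1/\nu'}Z_k$, where the $Z_k$ are independent and uniform on $[-1,1]$, and $c$ is such that $|Z|\le1$. The characteristic function of $Z$ is $O(\exp(-c'|t|^{\nu'}))$. So is the Fourier transform of
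\[
g(u)=\E\big((u+Z)\1_{\{|u+Z|\le K+1\}}\big),
\]
and $g(u)=u$ on $[-K,K]$. The quotient of this transform by $\varphi$ is integrable. Its inverse transform is a bounded real function $T$ with $T*p=g$.

Suppose now that $\nu\ge1$ and that $T\in L_2(P_0)$ is unbiased on $[-K,K]$. By analyticity, $(T*p)(u)=u$ on $\R$. Then (\ref{jensen}) gives $\E W^2<\infty$, which is false.
\end{proof}

For the Cauchy law we can compute the loss.

\begin{cor}\label{corCauchy}
Let $\nu=1$. Then $\omega(\lambda)\asymp\sqrt{\log\log\lambda}$ for $\lambda\ge16$. Consequently $\Rc/r\to\infty$ when $s/s_0\to\infty$, and
\[
\Rc\asymp\begin{cases}r&\text{if }s\le s_0/\log n,\\[2pt] r\sqrt{\log\log(s/s_0)}&\text{if }s\ge s_0\log n.\end{cases}
\]
\end{cor}

\begin{proof}
By Theorem \ref{thMinimax}, it suffices to estimate $\omega(\lambda)$ for large $\lambda$.

For the upper bound, let $k=\lceil C\log\lambda\rceil$ and
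\[
g(z)=\int_0^z\big(1-\tanh^{2k}(\pi z'/8)\big)\,dz'.
\]
If $C$ is large, then $|g(u)-u|\le1/\lambda$ on $[-K,K]$. On the strip $|\mathrm{Im}\,z|\le2$ we have $|\tanh(\pi z/8)|\le1$, and hence
\[
|g'(z)|\le\min\big(2,\ k|\cosh(\pi z/8)|^{-2}\big)\le\min\big(2,\ 4ke^{-\pi|\mathrm{Re}\,z|/4}\big).
\]
It follows that $|g(x+iy)|\le C\min(1+|x|,\log k)$ for $|y|\le1$. Define the real, odd and bounded function
\begin{equation}\label{TCauchy}
T(y)=g(y+i)+g(y-i)-(g*p)(y).
\end{equation}
The Fourier transform of $T'$ is that of $g'$ multiplied by $2\cosh t-e^{-|t|}=e^{|t|}$. So $(T*p)'=g'$, and $T*p=g$ because both functions are odd. By (\ref{jensen}) and the bound on $g$,
\[
\|T\|_{P_0}^2\le C\,\E\min(1+W^2,\log^2k)\le C\log k .
\]
This proves that $\omega(\lambda)\le C\sqrt{\log\log\lambda}$.

For the lower bound, let $V=2\omega(\lambda)$. Choose $T$ with $\|T\|_{P_0}\le V$ such that $g=T*p$ is within $V/\lambda$ of the identity on $[-K,K]$. By (\ref{growth}), for a suitable $C\ge1$ the function
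\[
F(z)=\frac{g(z)-z}{CV(z+i)^2}
\]
is bounded by $1$ on $|\mathrm{Im}\,z|<1/2$ and by $1/\lambda$ on $[-K,K]$. The map $z\mapsto\tanh(\pi z/2)$ sends this strip conformally onto the unit disc, and $1-|\tanh(\pi x/2)|\ge e^{-\pi|x|}$ for real $x$. Hence (\ref{twoconst}) gives $|F(x)|\le\exp(-ce^{-\pi|x|}\log\lambda)$.

Let $B=(2\pi)^{-1}\log\log\lambda$. For $|x|\le B$, the upper bound on $V$ now yields
\[
|g(x)-x|\le CV(1+B^2)\exp(-c\sqrt{\log\lambda})\le1 .
\]
Therefore $cB\le\E g(W)^2\le CV^2$ by (\ref{jensen}).
\end{proof}

\subsection{Logistic regression with a binomial response}

Let $P_u$ be the binomial law with a fixed number $m\ge3$ of trials and success probability $e^u/(1+e^u)$. In this model the loss beyond $s_0$ is polynomial.

\begin{cor}\label{corBin}
We have $c\{r+(sr^2)^2\}\le\Rc\le C\{r+(sr^2)^2\log^2n\}$.
\end{cor}

\begin{proof}
The function $\partial_u^kp_u/p_u$ is a monic polynomial of degree $k$ in $y$, and $y$ takes at least four values. So Assumption \ref{A5} holds. The functions $u\mapsto\E_uT$ form a finite-dimensional space of bounded analytic functions on $\R$. On $[-K,K]$ the identity is therefore at a positive distance from this space, and $\omega(\lambda)\ge c\lambda$. Apply Theorem \ref{thMinimax}.
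\end{proof}

This also shows that Theorem \ref{thL4} has no analogue in $L_q$ for $q>4$. Take $m\ge q$. The dual basis of Section 4.1 then extends to order $m$ and gives a bounded $T$ with bias $O(|u-v|^q)$. By Lemma \ref{step} and Corollary \ref{corBin}, no estimator can guarantee $\|\hat f-f^*\|_q^q=o((sr^2)^2)$ with high probability when $s/s_0\to\infty$.

\section{Sign concentration property}

Let $s\le s_0/\log n$. Theorems \ref{thHuber} and \ref{thMinimax} provide an estimator $\hat\theta$ and a constant $C_3$ such that $|\hat\theta-\theta^*|_\infty\le C_3r$ with probability at least $1-C/M$. Following \cite{L08,L08b}, we threshold it and set $\bar\theta_j=\hat\theta_j\1_{\{|\hat\theta_j|>C_3r\}}$.

\begin{theo}
Let Assumptions \ref{A1} and \ref{A2} hold, together with Assumption \ref{A4} or Assumption \ref{A5}. Suppose that $s\le s_0/\log n$ and $\min_{j\in J(\theta^*)}|\theta_j^*|>2C_3r$. Then, with probability at least $1-C/M$, we have $\mathrm{sign}(\bar\theta_j)=\mathrm{sign}(\theta_j^*)$ for all $j$.
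\end{theo}

\begin{proof}
Suppose that $|\hat\theta-\theta^*|_\infty\le C_3r$. If $\theta_j^*=0$, then $\bar\theta_j=0$. Otherwise $\hat\theta_j$ has the sign of $\theta_j^*$, and its modulus exceeds $C_3r$.
\end{proof}

We finish with the limits of these results. A factor $\log n$ separates the sufficient and the necessary conditions on $s$. Assumption \ref{A5} excludes responses with only two or three values. The lower bound uses the fact that $P^X$ is unknown. The tournaments of Section 2 are exhaustive searches, and we do not know whether the exponent $3/4$ can be reached in polynomial time. For Cauchy noise they can be omitted at a small cost: the Huber Lasso, followed by (\ref{onestep}) with the function (\ref{TCauchy}) for $\lambda=n$, has the rate $r\sqrt{\log\log n}$ for every $s$ allowed by Assumption \ref{A2}. This is optimal as soon as $s/s_0$ exceeds a positive power of $n$.

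\section{Appendix}

We use Hoeffding's inequality, the bounded differences inequality, and the symmetrization and contraction inequalities in their usual forms \cite{BLM}. The other classical facts are the following.

\medskip\noindent\textbf{Bernstein's inequality} \cite{BLM}. Let $\xi_1,\ldots,\xi_n$ be i.i.d., with $|\xi_i|\le1$ and $\E\xi_i^2\le v$. Their mean deviates from $\E\xi_1$ by at least $x$ in a given direction with probability at most $\exp(-nx^2/(2v+2x))$. In particular, for a set $E$ and $\pi>0$,
\begin{equation}\label{chernoff}
\Prob\Big(|P_n(E)-P^X(E)|>\tfrac12\max(P^X(E),\pi)\Big)\le2e^{-n\pi/12}.
\end{equation}

\noindent\textbf{Median of means} \cite{LM19}. Consider $k$ groups of $m$ i.i.d.\ variables with variance $\sigma^2$. The median of the group means is within $2\sigma/\sqrt m$ of the expectation with probability at least $1-e^{-k/8}$.

\medskip\noindent\textbf{Fano's inequality} \cite{Tsy}. If $\mathrm{KL}(Q_j,Q_0)\le D$ for $1\le j\le N$, then every estimator of $j$ has average error probability at least $1-(D+\log2)/\log N$.

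\medskip\noindent\textbf{Interpolation of derivatives} \cite{DVL}. For $\rho\in C^k[-K,K]$, $0\le j<k$ and $0<h\le1$,
\begin{equation}\label{interp}
\|\rho^{(j)}\|_\infty\le C(k,K)\big(h^{-j}\|\rho\|_\infty+h^{k-j}\|\rho^{(k)}\|_\infty\big).
\end{equation}

\noindent\textbf{Propagation of smallness} \cite{Ran}. Let $F$ be holomorphic and bounded by $1$ in the unit disc, with $|F|\le\varepsilon\le1$ on $[-x_0,x_0]$, where $0<x_0<1$. Then
\begin{equation}\label{twoconst}
|F(z)|\le\varepsilon^{c(x_0)(1-|z|)},\qquad|z|<1 .
\end{equation}
Indeed, the two-constants theorem in the slit disc gives $|F|\le\varepsilon^{c}$ for $|z|\le1/2$, and the three-circles theorem gives the rest.

\end{document}
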